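# A Short Convergence Proof and a Counterexample for Primal-Dual Policy Gradient in Information-Theoretic Opacity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Information-theoretic opacity rates how well a controlled system hides a secret by the conditional entropy of that secret given what an observer sees. Shi, Udupa, Dorothy, Han and Fu maximize it in a Markov decision process (MDP), under a return constraint, by a primal-dual policy gradient method. Their main theorem asserts almost sure convergence to a feasible local maximum. We show that this theorem is false as stated, so it has no proof at full strength, and we give short proofs of what can be retained. First, one calculation proves both of their smoothness theorems at full strength, with explicit constants. Second, we prove convergence, to a global maximum, under a weakened form of the hypotheses that their argument uses without stating. The proof involves no differential equations. Third, we give a two-state MDP that satisfies all their stated assumptions and on which the method fails to converge with probability one.

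**Index Terms**—Opacity, conditional entropy, policy gradient, stochastic approximation.

## I. Introduction

A system is opaque when an outside observer cannot learn a designated secret by watching it. In a stochastic system this is a matter of degree, and the conditional entropy of the secret given the observations is a natural measure. Shi et al. [1] maximize this entropy over the policies of an MDP while keeping the expected return above a threshold. Their algorithm moves the policy on a fast timescale and a Lagrange multiplier on a slow one.

The analysis in [1] has two parts. Theorems 1 and 2 there show that the entropy is smooth in the policy parameter. Their proofs differentiate the forward and backward recursions of a hidden Markov model twice, using four lemmas, a proposition and two appendices. Theorem 3 there, the main result, deduces convergence from the two-timescale ordinary differential equation (ODE) method [2, Ch. 6] and a saddle-avoidance theorem [3]. However, the two-timescale theorem has three hypotheses that are neither assumed nor verified in [1]:

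- **(B1)** For each frozen multiplier, the fast ODE has a globally asymptotically stable equilibrium, which is Lipschitz in the multiplier.
- **(B2)** The slow ODE has a globally asymptotically stable equilibrium.
- **(B3)** The iterates are almost surely bounded.

This gap cannot be closed: Section V gives a counterexample to the main theorem. Our convergence theorem therefore has an added hypothesis, and in that respect it falls short of the original statement. It yields the entire original conclusion whenever (B1)–(B3) hold, and it needs less than they require.

Both parts of the analysis become short. For smoothness, we bound the derivatives of a probability by a multiple of the probability itself. Such bounds survive summation over runs, so no recursion is needed. For convergence, we combine a one-step inequality with a lemma on real sequences. The only probabilistic input to this proof is the convergence of martingales bounded in $L^2$.

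**Related work:** The entropy objective and its primal-dual treatment originate in [4]. The convergence argument of [1] follows Tessler et al. [5], who assume stability of the iterates explicitly. The closest precedent for our smoothness proof is [6], which uses the likelihood-ratio identity [7] in a model where the observer's posterior does not depend on the policy. Here it does.

Our one-step inequality is the Moreau envelope computation of Davis and Drusvyatskiy [8, Thm. 2.1], applied to a slowly changing objective. Such envelopes are also used for two-timescale descent-ascent in [9]. The lemma on sequences is a standard last-exit argument, in the spirit of [10]. Vidyasagar [11] also avoids the ODE method, using Lyapunov functions with quadratic decrease on both timescales. Singh et al. [12] treat projected recursions with a contractive fast map. We assume neither property.

Oscillation of Lagrangian methods is well known for constrained MDPs [13], [14], and Mourrat [15] gives a non-convergent descent-ascent flow under a two-sided Polyak–Łojasiewicz condition. Our example concerns the sampled algorithm of [1] itself, for every admissible choice of step sizes. Its last step is a non-convergence argument of the kind developed by Pemantle [16] and others [17], which we prove directly.

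## II. Preliminary and Problem Formulation

### A. Preliminaries

**Notation:** We write $\log$ for the binary logarithm and $\|\cdot\|$ for the Euclidean and operator norms. The letter $C$ denotes deterministic constants that do not depend on the iteration and may change from line to line.

*The Planning Problem:* Consider a finite MDP with initial distribution $\mu_0$, reward $R$, discount factor $\gamma\in[0,1]$ and horizon $T$. Each state emits a random observation from a finite set. Under a Markov policy $\pi_\theta$, a run $\omega=(s_t,a_t,o_t)_{t=0}^T$ has probability

$$P_\theta(\omega)=\nu(\omega)\prod_{t=0}^T\pi_\theta(a_t|s_t),\tag{1}$$

where $\nu(\omega)\ge0$ collects the initial, transition and emission probabilities.

The observer sees $Y=O_{[0:T]}$. The secret $Z$ is any function of the run, with values in a finite set $\mathcal Z$. Last-state opacity is the case $Z=\mathbf 1_W(S_T)$ for a set $W$ of states, and initial-state opacity is the case $Z=S_0$. Put

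$$H(\theta)=H(Z|Y;\theta),\qquad V(\theta)=\mathbb E_\theta[G],\qquad G=\sum_{t=0}^T\gamma^tR(S_t,A_t).$$

Given a threshold $\zeta$ and a box $\Theta=[\theta_{\min},\theta_{\max}]^d$, the problem is

$$\underset{\theta\in\Theta}{\text{maximize}}\ \ H(\theta)\qquad\text{subject to}\ \ c(\theta):=V(\theta)-\zeta\ge0.\tag{2}$$

Its Lagrangian is $L(\theta,\lambda)=H(\theta)+\lambda c(\theta)$.

### B. Problem Statement

Let $\phi_y(\theta)=P_\theta(y)H(Z|Y=y;\theta)$, so that $H=\sum_y\phi_y$. At iteration $k$, the algorithm of [1] draws $N$ independent runs $\omega_i$ under $\theta_k$, with observations $y_i$, and forms

$$\hat g^H_k=\frac1N\sum_{i=1}^N\frac{\nabla\phi_{y_i}(\theta_k)}{P_{\theta_k}(y_i)},\qquad \hat g^V_k=\frac1N\sum_{i=1}^NG(\omega_i)\nabla\ln P_{\theta_k}(\omega_i).\tag{3}$$

These are the estimators (13) and (14) of [1], the first condensed by the product rule. Their conditional means are $\nabla H(\theta_k)$ and $\nabla V(\theta_k)$. Starting from $\theta_0\in\Theta$ and $\lambda_0\ge0$, the update is

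$$\theta_{k+1}=\Gamma\big[\theta_k+\eta_k(\hat g^H_k+\lambda_k\hat g^V_k)\big],\qquad \lambda_{k+1}=\max\{0,\lambda_k-\kappa_kc(\theta_k)\},\tag{4}$$

where $\Gamma$ is the projection onto $\Theta$.

We have truncated the return at $T$ and used natural logarithms in the scores, which is the reading of [1] that makes its estimators unbiased. Neither choice affects the counterexample. The multiplier is uncapped, as in the feasibility argument of [1]. Remark 3 covers a finite cap.

*Definition 1:* A point $\theta\in\Theta$ is *stationary* for $f$ if $\langle\nabla f(\theta),u-\theta\rangle\le0$ for all $u\in\Theta$. A pair $(\theta,\lambda)\in\Theta\times[0,\infty)$ is a *fixed point* if $\theta$ is stationary for $L(\cdot,\lambda)$, $c(\theta)\ge0$ and $\lambda c(\theta)=0$.

These are exactly the pairs that (4) leaves unchanged when the gradients are exact. The following assumptions are those of [1], with the same numbers.

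*Assumption 1:* All local maxima of $V$ satisfy $V\ge\zeta$.

*Assumption 2:* The step sizes are positive, $\sum\eta_k=\sum\kappa_k=\infty$, $\sum(\eta_k^2+\kappa_k^2)<\infty$ and $\kappa_k/\eta_k\to0$.

*Assumption 3:* Each $\pi_\theta(a|s)$ is twice differentiable in $\theta$.

*Assumption 4:* Each $\ln\pi_\theta(a|s)$ is defined, with $\|\nabla\ln\pi_\theta(a|s)\|\le B_1$ and $\|\nabla^2\ln\pi_\theta(a|s)\|\le B_2$.

The statement under examination is the following.

**Claim** ([1, Thm. 3])**:** *For last-state opacity, under these assumptions, the iterates (4) converge almost surely to a fixed point, which is a feasible local maximum of (2).*

## III. Bounding the Gradient and Hessian of Conditional Entropy

The next result contains Theorems 1 and 2 of [1]. It does not use compactness of $\Theta$.

**Theorem 1:** *Under Assumptions 3 and 4, let $K_1=(T+1)B_1$ and $K_2=K_1^2+(T+1)B_2$. For every secret $Z$,*

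$$\|\nabla H\|\le K_1\log|\mathcal Z|,\qquad\|\nabla^2H\|\le K_2\log|\mathcal Z|+K_1^2/\ln2.$$

*Hence $H$ and $\nabla H$ are Lipschitz. Moreover, $\nabla V$ is Lipschitz and the estimators (3) are uniformly bounded.*

*Proof:* Let primes denote derivatives in a unit direction. For $P=P_\theta(\omega)>0$ we have $P'=P(\ln P)'$ and $P''=P[((\ln P)')^2+(\ln P)'']$. By (1),

$$|P'|\le K_1P,\qquad|P''|\le K_2P.\tag{5}$$

Summing over runs gives (5) for the probability of any event. Also by (1), such a probability is either identically zero or always positive.

Fix a possible $y$. Let $p_z=P_\theta(z,y)$, omitting the zero terms, and let $q=\sum_zp_z$. Differentiating $\phi_y=\sum_zp_z\log(q/p_z)$ and using $\sum_zp_z'=q'$ gives

$$\phi_y'=\sum_zp_z'\log\frac q{p_z},\qquad\phi_y''=\sum_zp_z''\log\frac q{p_z}+\frac1{\ln2}\Big(\frac{(q')^2}q-\sum_z\frac{(p_z')^2}{p_z}\Big).$$

The logarithms are nonnegative, and both terms in the parentheses lie in $[0,K_1^2q]$. Thus $|\phi_y'|\le K_1\phi_y$ and $|\phi_y''|\le K_2\phi_y+K_1^2q/\ln2$. Since $\phi_y\le q\log|\mathcal Z|$, summing over $y$ gives the two bounds.

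The bound on $\phi_y'$ also gives $\|\hat g^H_k\|\le K_1\log|\mathcal Z|$. Finally, (5) gives $\|\hat g_k^V\|\le K_1\max|G|$ and $\|\nabla^2V\|\le K_2\max|G|$. ∎

## IV. Convergence Guarantee of the Primal-Dual Method

Assumptions 2–4 are in force throughout this section. Let $\mathcal F_k$ be the history before the $k$-th batch is drawn, and let $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$. For a function $f$ of $(\theta,\lambda)$, write $f_k=f(\theta_k,\lambda_k)$.

### A. Two Lemmas

Let $\ell(\theta,\lambda)=L(\theta,\lambda)/(1+\lambda)$ and $\ell(\theta,\infty)=c(\theta)$, so that $\ell$ is a convex combination of $H$ and $c$. Fix $\rho$ strictly larger than the Lipschitz constants of $\nabla H$ and $\nabla V$, and define

$$F(\theta,\lambda)=\max_{u\in\Theta}\Big\{\ell(u,\lambda)-\frac\rho2\|u-\theta\|^2\Big\},\qquad\Delta=F-\ell\ge0.\tag{6}$$

Both functions are continuous on the compact space $\Theta\times[0,\infty]$. If $\Delta(\theta,\lambda)=0$, then $u=\theta$ attains the maximum, so $\theta$ is stationary for $\ell(\cdot,\lambda)$.

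**Lemma 1:** *With $\tau_k=(1+\lambda_k)\eta_k$, there are random variables $\varepsilon_k$ such that*

$$F_{k+1}\ge F_k+\rho\tau_k\Delta_k-C\kappa_k-\varepsilon_k.\tag{7}$$

*For any adapted weights $0\le w_k\le C(1+\lambda_k)^{-2}$, the series $\sum w_k\varepsilon_k$ converges almost surely. In particular, $\sum\varepsilon_k$ converges almost surely on the event $\{\sup\lambda_k<\infty\}$.*

*Proof:* By Theorem 1, $\theta_{k+1}=\Gamma[\theta_k+\tau_kg_k]$ with $\|g_k\|\le C$ and $\mathbb E_kg_k=\nabla_\theta\ell(\theta_k,\lambda_k)$. Let $u_k$ attain the maximum in (6) at $(\theta_k,\lambda_k)$. It is unique by strict concavity, and so is $\mathcal F_k$-measurable. Since $\Gamma$ is nonexpansive,

$$F(\theta_{k+1},\lambda_k)\ge\ell(u_k,\lambda_k)-\frac\rho2\|u_k-\theta_k-\tau_kg_k\|^2\ge F_k+\rho\tau_k\langle g_k,u_k-\theta_k\rangle-C\tau_k^2.$$

Since $\nabla_\theta\ell$ is $\rho$-Lipschitz in $\theta$,

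$$\langle\mathbb E_kg_k,u_k-\theta_k\rangle\ge\ell(u_k,\lambda_k)-\ell_k-\frac\rho2\|u_k-\theta_k\|^2=\Delta_k.$$

The derivative $\partial_\lambda\ell=(c-H)/(1+\lambda)^2$ is bounded, so replacing $\lambda_k$ by $\lambda_{k+1}$ changes $F$ by at most $C\kappa_k$. This proves (7) with

$$\varepsilon_k=\tau_k\xi_k+C\tau_k^2,\qquad \xi_k=\rho\langle\mathbb E_kg_k-g_k,u_k-\theta_k\rangle.$$

The $\xi_k$ are bounded martingale differences and $w_k\tau_k\le C\eta_k$. Hence $\sum w_k\tau_k\xi_k$ is a martingale bounded in $L^2$, and it converges. Also $\sum w_k\tau_k^2\le C\sum\eta_k^2<\infty$. For the last assertion, take $w_k=\mathbf 1\{\lambda_k\le j\}$ for each integer $j$. ∎

**Lemma 2:** *Let real sequences satisfy $x_{k+1}\le x_k-d_k+\varepsilon_k$, where $\sum\varepsilon_k$ converges and $\liminf d_k\ge0$. Let $b\in\mathbb R$ and $a_k\ge0$, and suppose that $d_k\ge a_k$ for all large $k$ with $x_k>b$. Then $\sup x_k<\infty$. If $\sum a_k=\infty$, then $\limsup x_k\le b$.*

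*Proof:* Given $\delta>0$, choose $n$ such that from index $n$ on the hypothesis applies, $d_i\ge-\delta$, and every sum of consecutive $\varepsilon_i$ is at most $\delta$. For $k>n$, sum the recursion from the last $j\in[n,k)$ with $x_j\le b$, or from $n$ if there is none. This gives

$$x_k\le\max\Big\{b+2\delta,\ x_n+\delta-\sum_{i=n}^{k-1}a_i\Big\},$$

and both assertions follow. ∎

### B. The Corrected Convergence Theorem

The argument in [1] treats the limit of the policy recursion as a function $\theta(\lambda)$ of the multiplier. We need only that its entropy and return be determined by $\lambda$.

*Assumption 5:* For each $\lambda\in[0,\infty)$, all stationary points of $L(\cdot,\lambda)$ have the same values of $H$ and $V$.

This follows from (B1), which makes the stationary point unique. Unlike (B1), it allows redundant parameterizations such as softmax.

**Theorem 2:** *Under Assumptions 2–5, the following holds almost surely on $\{\sup\lambda_k<\infty\}$. Every limit point $(\theta,\lambda)$ of the iterates is a fixed point, and $\theta$ is a feasible global maximizer of (2). In particular, $H(\theta_k)$ tends to the optimal value, and the iterates converge if the fixed point is unique.*

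*Proof:* Fix a path on which $\lambda_k$ is bounded and $\sum\varepsilon_k$ converges. A maximizer of $L(\cdot,\lambda)$ is stationary, so by Assumption 5 every stationary point is a maximizer.

*The policy.* Let $e(\theta,\lambda)=\max_u\ell(u,\lambda)-F(\theta,\lambda)\ge0$. By (6), $e=0$ exactly when $\theta$ maximizes $L(\cdot,\lambda)$. Thus $\Delta=0$ implies $e=0$. Given $b>0$, compactness provides $\delta>0$ such that $\Delta\ge\delta$ wherever $e\ge b$ and $\lambda\le\sup_k\lambda_k$. Since $\max_u\ell(u,\lambda)$ is Lipschitz in $\lambda$, (7) gives

$$e_{k+1}\le e_k-(\rho\tau_k\Delta_k-C\kappa_k)+\varepsilon_k.$$

As $\kappa_k/\eta_k\to0$, Lemma 2 applies with $a_k=\rho\delta\eta_k/2$. Since $b$ was arbitrary, $e_k\to0$. So at every limit point, $\theta$ maximizes $L(\cdot,\lambda)$.

*The multiplier.* Let $\sigma(\lambda)$ be the common value of $c$ on the maximizers of $L(\cdot,\lambda)$. It is continuous, because $\Theta$ is compact and limits of maximizers are maximizers. It is nondecreasing, because adding the optimality inequalities at $\lambda$ and $\lambda'$ gives $(\lambda-\lambda')(\sigma(\lambda)-\sigma(\lambda'))\ge0$. The previous step shows that $c_k-\sigma(\lambda_k)\to0$.

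Suppose $b>0$ and $\sigma(b)>0$. For all large $k$ with $\lambda_k>b$, we then have $\lambda_k-\lambda_{k+1}\ge\kappa_k\sigma(b)/2$. Lemma 2, with $x_k=\lambda_k$, $d_k=\lambda_k-\lambda_{k+1}$ and no error term, gives $\limsup\lambda_k\le b$. The same argument applied to $-\lambda_k$ shows that $\sigma(b)<0$ implies $\liminf\lambda_k\ge b$.

Now let $(\theta,\lambda)$ be a limit point. Taking $b$ slightly above $\lambda$ rules out $\sigma(\lambda)<0$. Taking $b$ slightly below $\lambda$ rules out $\lambda\sigma(\lambda)>0$. Since $c(\theta)=\sigma(\lambda)$, the pair is a fixed point. Finally, every feasible $u$ satisfies

$$H(u)\le L(u,\lambda)\le L(\theta,\lambda)=H(\theta).\qquad∎$$

*Remark 1:* Under (B1)–(B3), Assumption 5 holds, the fixed point is unique and the multiplier is bounded. Theorem 2 then gives the whole conclusion of the Claim, with "local" improved to "global".

### C. Bounded Multipliers and Feasible Limits

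The next two facts do not need Assumption 5. The first replaces (B3) by a strict form of Assumption 1.

**Proposition 1:** *If every stationary point of $V$ satisfies $V>\zeta$, then $\sup\lambda_k<\infty$ almost surely.*

*Proof:* By hypothesis, $\max\{c,\Delta\}>0$ on $\Theta\times\{\infty\}$. By compactness, there is $\delta>0$ with $\max\{c,\Delta\}\ge\delta$ for all $\theta$ and all large $\lambda$. Put

$$\Psi_k=1+\lambda_k^2+\max F-F_k\ge(1+\lambda_k)^2/2.$$

From (7), $\lambda_{k+1}^2\le(\lambda_k-\kappa_kc_k)^2$ and concavity of the logarithm,

$$\ln\Psi_{k+1}\le\ln\Psi_k-\frac{D_k}{\Psi_k}+\frac{\varepsilon_k}{\Psi_k},\qquad D_k=\rho\tau_k\Delta_k+\kappa_k(2\lambda_kc_k-C).$$

We always have $D_k/\Psi_k\ge-C\kappa_k$. When $k$ and $\lambda_k$ are both large, $D_k\ge0$. Indeed, if $c_k\ge\delta$, both terms are nonnegative. If $\Delta_k\ge\delta$, then $D_k\ge(1+\lambda_k)(\rho\delta\eta_k-C\kappa_k)$.

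The series $\sum\varepsilon_k/\Psi_k$ converges almost surely by Lemma 1. Since $F$ is bounded, large $\Psi_k$ means large $\lambda_k$. Lemma 2, with $a_k=0$ and $b$ large, therefore bounds $\ln\Psi_k$. ∎

**Proposition 2:** *Almost surely, if $\theta_k$ converges and $\lambda_k$ is bounded, then every limit point $(\theta,\lambda)$ is a fixed point. In particular, $\theta$ is feasible.*

*Proof:* If $c(\theta)<0$, then $\lambda_k\to\infty$. If $c(\theta)>0$, then $\lambda_k=0$ eventually. Only stationarity remains.

Let $n\to\infty$ along indices with $\lambda_n\to\lambda$, and let $n'$ be the first index with $\sum_{n\le k<n'}\eta_k\ge1$. Then $\sum_{n\le k<n'}\kappa_k\to0$, so the iterates with $n\le k\le n'$ tend uniformly to $(\theta,\lambda)$. Summing (7) over $n\le k<n'$ and passing to the limit gives $0\ge\rho\Delta(\theta,\lambda)$. ∎

## V. A Two-State Example of Non-Convergence

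*Example 1:* The states are $0$ and $1$, and $\mu_0$ is uniform. At state $0$, the action *stay* remains at $0$ and the action *go* moves to $1$. State $1$ is absorbing under both actions. The reward is $1$ for *go* at state $0$, and zero otherwise. Both states emit the same observation. Take $W=\{0\}$, $T=3$, $\gamma=0$ and $\zeta=1/4$. The policy is tabular softmax on $\Theta=[-r,r]^4$, for any $r>0$.

**Theorem 3:** *Example 1 satisfies Assumptions 1, 3 and 4. Take any step sizes satisfying Assumption 2, any batch size $N$, any $\lambda_0\ge0$ and any $\theta_0$ in the interior of $\Theta$. With probability one, $\theta_k$ has no limit, and the distance from $(\theta_k,\lambda_k)$ to the set of fixed points does not tend to zero. Hence the Claim is false.*

*Proof:* Softmax satisfies Assumptions 3 and 4. Let $\theta^+$ and $\theta^-$ be the parameters of *stay* and *go* at state $0$. Put $x=\theta^+-\theta^-\in[-2r,2r]$, so that the probability of *stay* is $p=1/(1+e^{-x})$. With $h$ the binary entropy,

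$$H=h(p^3/2),\qquad V=(1-p)/2.$$

Let primes now denote derivatives in $x$. Then $H'>0>V'$, and feasibility means $x\le0$. We have $\partial_xL=|V'|(m-\lambda)$, where

$$m=\frac{H'}{|V'|}=3p^2\log\Big(\frac2{p^3}-1\Big),\qquad\frac{dm}{dp}\Big|_{p=1/2}=\frac{3\ln15-24/5}{\ln2}>0.$$

Viewing $m$ as a function of $x$, we get $m'(0)>0$. Put $\lambda^\star=m(0)=\frac34\log15$.

*Fixed points.* The stationary points of $V$ have $x=-2r$ and are strictly feasible. So Assumption 1 holds, and $\lambda_k$ is almost surely bounded by Proposition 1.

A fixed point with $x<0$ would have $\lambda=0$ and $\partial_xL>0$, contradicting stationarity. Hence the fixed points are exactly the pairs with $(x,\lambda)=(0,\lambda^\star)$. By Proposition 2, it suffices to show that $(x_k,\lambda_k)\to(0,\lambda^\star)$ has probability zero.

*Local dynamics.* The $\theta^+$ and $\theta^-$ components of each estimator are opposite. Clipping to $[-r,r]$ is an odd $1$-Lipschitz map $\chi$, so $|\chi(u)+\chi(v)|\le|u+v|$. Therefore $|\theta_k^++\theta_k^-|$ never increases, and

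$$|\theta_k^\pm|\le\tfrac12|\theta_0^++\theta_0^-|+\tfrac12|x_k|,\qquad\text{where }\ \tfrac12|\theta_0^++\theta_0^-|<r.$$

Let $U$ be a small disc centered at $(0,\lambda^\star)$, and let $k_0$ be large. Both are deterministic. The estimates below are for $k\ge k_0$, on the event $\mathcal U_k=\{(x_k,\lambda_k)\in U\}$. There the projections do not affect $\theta^\pm$ or $\lambda$. The increment $\iota_k=(x_{k+1}-x_k,\lambda_{k+1}-\lambda_k)$ therefore satisfies $\|\iota_k\|\le C\eta_k$ and

$$\mathbb E_k\iota_k=\big(2\eta_k|V'|(m-\lambda_k),\ \kappa_k\beta\,(m-\lambda^\star)\big),\qquad\beta=\frac{\zeta-V}{m-\lambda^\star},$$

with all functions evaluated at $x_k$. The ratio $\beta$ extends continuously to $x=0$, with value $|V'(0)|/m'(0)>0$.

With probability $2^{-N}$, all runs of the batch start at state $1$. In that case $\hat g^V_k=0$, while $\hat g_k^H=\nabla H(\theta_k)$ always holds because $Y$ is constant. Thus

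$$\mathbb E_k\|\iota_k\|^2\ge2^{-N}\big(2\eta_kH'(x_k)\big)^2.\tag{8}$$

*Repulsion.* Let $Q=v^2+w^2$, where $v=m(x)-\lambda$ and $w=\lambda-\lambda^\star$. Then $\nabla Q=(2m'v,\,2(w-v))$ and $m-\lambda^\star=v+w$. Since $\kappa_k/\eta_k\to0$,

$$\langle\nabla Q,\mathbb E_k\iota_k\rangle=\big(4\eta_km'|V'|-2\kappa_k\beta\big)v^2+2\kappa_k\beta w^2\ge0.\tag{9}$$

The map $(x,\lambda)\mapsto(v,w)$ vanishes at $(0,\lambda^\star)$ and has an invertible Jacobian there. So near that point $Q$ is strongly convex and $\sqrt Q$ is Lipschitz. Strong convexity, (8) and (9) give the first inequality below, and $|\sqrt{Q_{k+1}}-\sqrt{Q_k}|\le C\eta_k$ gives the second:

$$\mathbb E_k[Q_{k+1}-Q_k]\ge2a\eta_k^2,\qquad(Q_{k+1}-Q_k)^2\le b\eta_k^2(Q_k+\eta_k^2).\tag{10}$$

Here $a,b>0$ are deterministic constants. Convergence to $(0,\lambda^\star)$ would imply that $Q_k\to0$ and that $\mathcal U_k$ occurs for all large $k$. By Lemma 3 in the Appendix, this has probability zero. ∎

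*Remark 2:* The same MDP with $T=1$ illustrates Theorem 2. There $L=h(p/2)+\lambda(1/4-p/2)$ is strictly concave in $p$, so Assumption 5 holds. Proposition 1 and Theorem 2 give $p_k\to1/2$ and $\lambda_k\to\log3$ almost surely.

*Remark 3:* Capping the multiplier does not rescue the Claim. Lemma 1 and the stationarity argument in Proposition 2 are unchanged, and a strictly feasible limit still drives $\lambda_k$ to zero. A feasible limit in Example 1 thus still forces $(x_k,\lambda_k)\to(0,\lambda^\star)$. The cap only replaces $\kappa_k$ in (9) by a number in $[0,\kappa_k]$, so this event still has probability zero.

*Remark 4:* We chose $\gamma=0$ so that the truncated and infinite-horizon returns agree. The proof also works for $\gamma=1/2$, where $V=\frac12(1-p)\sum_{t=0}^3(p/2)^t$ and $\zeta$ is its value at $p=1/2$. Again $V'<0$, and at $p=1/2$,

$$\frac{d\ln m}{dp}=4-\frac{32}{5\ln15}-\frac{40}{29}>0.$$

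## VI. Conclusion

The smoothness theorems of [1] hold for every secret and follow from the relative bounds (5). The main convergence theorem fails under its stated assumptions, because opacity can be locally convex in the return and the constrained optimum can then repel the iterates. When the multiplier is bounded and determines the entropy and return of the stationary policies, two elementary lemmas give convergence to the set of global optima.

Assumption 5 is restrictive, and we do not claim that it holds in the experiments of [1]. A natural next step is to study modified algorithms, such as augmented Lagrangian methods, on opacity problems where it fails.

## Appendix

### A. Non-convergence to a repelling point

This lemma is used only in the counterexample. Its proof uses two textbook facts.

- *Hoeffding's lemma:* if $|X|\le K$, then $\ln\mathbb Ee^{-tX}\le-t\,\mathbb EX+t^2K^2/2$.
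- *Lévy's zero–one law:* $\mathbb P(\mathcal E|\mathcal F_n)\to\mathbf 1_{\mathcal E}$ almost surely, for every event $\mathcal E$ in the $\sigma$-field generated by all the $\mathcal F_n$.

**Lemma 3:** *Let $Q_k\ge0$ be adapted, let $\mathcal U_k\in\mathcal F_k$, and let $\eta_k>0$ be deterministic with $\sum\eta_k^2<\infty$. Suppose (10) holds on $\mathcal U_k$ for all $k\ge k_0$. Then for every $n\ge k_0$, the event*

$$\mathcal E_n=\{Q_k\to0\}\cap\bigcap_{k\ge n}\mathcal U_k$$

*has probability zero.*

*Proof:* Fix $n\ge k_0$. For $k\ge n$, put

$$s_k=\sum_{j\ge k}\eta_j^2,\qquad\delta=\frac{\min\{1,a\}}b,\qquad\alpha=\frac\delta{s_n},\qquad\alpha_k=\alpha\Big(1-\frac{s_k}{2s_n}\Big)\in\Big[\frac\alpha2,\alpha\Big].$$

These choices give

$$\alpha_{k+1}-\alpha_k=\frac{\alpha^2\eta_k^2}{2\delta}\ge\frac{b\alpha^2\eta_k^2}2,\qquad b\alpha\eta_k^2\le b\delta\le a.$$

On $\mathcal U_k$, Hoeffding's lemma applied conditionally to $Q_{k+1}-Q_k$ yields

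$$\ln\mathbb E_ke^{-\alpha_{k+1}Q_{k+1}}\le-\alpha_{k+1}Q_k-a\alpha\eta_k^2+\frac{b\alpha^2\eta_k^2}2(Q_k+\eta_k^2)\le-\alpha_kQ_k-\frac{a\alpha\eta_k^2}2.$$

Iterating this bound,

$$\mathbb E_n\big[\mathbf 1_{\mathcal U_n\cap\dots\cap\mathcal U_{k-1}}\,e^{-\alpha_kQ_k}\big]\le e^{-a\alpha(s_n-s_k)/2}.$$

On $\mathcal E_n$ the integrand tends to $1$ as $k\to\infty$. Fatou's lemma gives $\mathbb P(\mathcal E_n|\mathcal F_n)\le e^{-a\delta/2}$, a bound independent of $n$.

Since $\mathcal E_n\subseteq\mathcal E_j$ for $j\ge n$, we get $\mathbb P(\mathcal E_n|\mathcal F_j)\le e^{-a\delta/2}<1$ for all $j\ge n$. Lévy's zero–one law then gives $\mathbb P(\mathcal E_n)=0$. ∎
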